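# The t-test after blinded continuous monitoring: size, power and second-order optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blinded continuous monitoring stops a two-arm trial once the variance of the pooled outcomes is small relative to the sample size. The trial is then analysed by the ordinary t-test. Xu and Friede (2025) studied the final sample size and identified an excess, which they interpreted as the cost of blinding. We study the final test. Its size exceeds the nominal level by $z_\alpha\phi(z_\alpha)/(4n^2)$ to leading order, where $n$ is the required sample size. For any rule based on the blinded variance, the error is at most of order $n_1^{-3/2}$ in the initial sample size $n_1$, and this order is attained. We then show that every regular stopping rule, blinded or not, must pay the same excess if the t-test is to stay accurate beyond order $1/n$. Among such rules with at least its power, blinded continuous monitoring minimizes the expected sample size to within $o(1)$ observations. We also obtain its power to second order.

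## 1. Introduction

Consider a two-arm trial with independent outcomes $X_i\sim N(\mu_1,\sigma^2)$ and $Y_i\sim N(\mu_2,\sigma^2)$, which become available one pair at a time. Put $\delta=\mu_1-\mu_2$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. We test $H_0:\delta=0$ against $\delta>0$ at level $\alpha$, aiming at power $1-\beta$ for an assumed difference $\delta_a$. With known variance, each group would need
$$n_{req}=v\sigma^2,\qquad v=2(z_\alpha+z_\beta)^2/\delta_a^2 .$$

When $\sigma^2$ is unknown, it can be estimated without or with the group labels. With $\bar\mu_n=(\bar X_n+\bar Y_n)/2$, the two estimators are
$$\hat\sigma^2_{n,blind}=\frac{\sum_{i\le n}\{(X_i-\bar\mu_n)^2+(Y_i-\bar\mu_n)^2\}}{2n-1},\qquad 
\hat\sigma^2_{n,unblind}=\frac{\sum_{i\le n}\{(X_i-\bar X_n)^2+(Y_i-\bar Y_n)^2\}}{2n-2}.$$
The blinded continuous monitoring of Friede and Miller (2012) stops at
$$N_b=\min\{n\ge n_1:\hat\sigma^2_{n,blind}\le n/v\}.\tag{1}$$
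Its unblinded counterpart is denoted by $N_u$. We assume $n_1\ge3$ throughout. Let
$$T_n=\sqrt{n/2}\,(\bar X_n-\bar Y_n)/\hat\sigma_{n,unblind},$$
and let $p_n$ be its one-sided p-value under the $t_{2n-2}$ distribution. A trial stopped at $N$ rejects $H_0$ if $p_N\le\alpha$, with no adjustment for the monitoring.

The evidence for this practice is largely numerical. Unblinded re-estimation of the variance inflates the size (Wittes et al., 1999), whereas Kieser and Friede (2003) and Friede and Miller (2012) found no relevant inflation for blinded procedures. Glimm and Läuter (2013) showed that the test is nevertheless not exact, and proposed exact permutation and rotation tests. For two-stage designs, first-order validity is known (Govindarajulu, 2003; see also Proschan et al., 2014), and Lu (2016) derived the distribution of the test statistic. Maeda et al. (2026) describe the protection of power by the blinded estimator as empirical, and modify the estimator for small pilot studies.

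For unblinded sequential rules, second-order theory goes back to Woodroofe (1977) and Lai and Siegmund (1977). For rule (1), Xu and Friede (2025) gave moment bounds and limit theorems for $N_b$, showing that it is centred near $n_{req}+v\delta^2/4$. They did not study the final test. To our knowledge, the order of its size error has not been determined, and it has not been known whether the excess $v\delta^2/4$ can be avoided.

We answer both questions, and the answers are linked. The size error is of order $n_{req}^{-2}$. Moreover, an identity valid for all regular rules converts any saving on $v\delta^2/4$ into a size error of order $n_{req}^{-1}$. The excess is therefore the price of an accurate t-test, and access to the labels does not remove it.

Several tools come from earlier work. Rotating each stage separately is the basis of the exact test of Glimm and Läuter (2013). Our notion of regularity and its use follow Hájek (1970). Relating the distortion of a stopped pivot to the dependence of the sample size on the parameter is in the spirit of Woodroofe (1986).

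Section 2 states the results, Section 3 compares them with published simulations, and Section 4 concludes. The proofs are in the supplementary material.

## 2. Main results

We write $\mathbb P_0$ for probability under $H_0$. The first theorem covers every way of using the blinded variance, including two-stage designs, irregular looks and caps on the sample size.

**Theorem 1.** (i) There is an absolute constant $C$ such that, for every finite $N\ge n_1$ that is a function of $(\hat\sigma^2_{n,blind})_{n\ge n_1}$,
$$\sup_{\sigma>0}\ \sup_{0<\alpha<1}|\mathbb P_0(p_N\le\alpha)-\alpha|\le Cn_1^{-3/2}.$$

(ii) The order is attained. Let $N=n_1$ if $\hat\sigma^2_{n_1,blind}\le1$, and $N=2n_1$ otherwise. For $\sigma=1$, as $n_1\to\infty$,
$$\mathbb P_0(p_N\le\alpha)=\alpha+\frac{z_\alpha\phi(z_\alpha)}{16\sqrt{2\pi}}\,n_1^{-3/2}+o(n_1^{-3/2}).$$

For rule (1) the error is smaller, and the initial sample need not be large.

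**Theorem 2.** Let $M=\max(n_1,n_{req})$.

(i) There is an absolute constant $C$ such that, for all $n_1$, $v$, $\sigma$ and $\alpha$,
$$\left|\mathbb P_0(p_{N_b}\le\alpha)-\alpha-\frac{z_\alpha\phi(z_\alpha)}{4M^2}\,\mathbb P_0(N_b>n_1)\right|\le CM^{-11/5}.$$

(ii) For $\alpha<1/2$,
$$\sup_{\sigma>0}\mathbb P_0(p_{N_b}\le\alpha)=\alpha+\frac{z_\alpha\phi(z_\alpha)}{4n_1^2}+O(n_1^{-11/5}).$$

(iii) Let $\alpha<1-\Phi(\sqrt3)\approx0.0416$, and compare $T_{N_b}$ with the upper $\alpha$ quantile of the t distribution with $2N_b-3$ degrees of freedom. There is $n_0(\alpha)$ such that, for all $n_1\ge n_0(\alpha)$, this test rejects with probability at most $\alpha$ for every $v$, every $\sigma$ and every $\delta\le0$.

Theorem 2 (i) shows that the ordinary test is strictly liberal for $\alpha<1/2$, fixed $n_1$ and all large $n_{req}$. Theorem 2 (ii) gives its worst case over the unknown variance. Theorem 2 (iii) shows that, at the usual level $0.025$ and for large $n_1$, giving up one degree of freedom restores strict control.

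We next compare $N_b$ with arbitrary stopping rules. Fix $\sigma$ and $\mu=(\mu_1+\mu_2)/2$, and let $v\to\infty$. We measure the true difference on the scale of the assumed one, by
$$\lambda=\delta\sqrt{v/2},\qquad\text{so that}\qquad \lambda^2/2=v\delta^2/4 .$$
The planning alternative is $\lambda_a=z_\alpha+z_\beta$. Let $\mathbb P_{\lambda,h}$ be the law with this difference and with variance $\sigma^2(1+h/\sqrt{n_{req}})$, and put $\mathbb P_\lambda=\mathbb P_{\lambda,0}$.

A family $N=N(v)\ge2$ of stopping times, which may use the labels and external randomization, is *regular* if the following hold.

* **(R1)** Under $\mathbb P_{\lambda,h}$, $(N-n_{req})/\sqrt{n_{req}}-h$ has a limit law that does not depend on $(\lambda,h)$.
* **(R2)** $\mathbb E_\lambda(N-n_{req})^4=O(n_{req}^2)$ for every $\lambda$.

Condition (R1) says that $N$ tracks the required sample size under small changes of the parameters. Let $\tau^2$ be the second moment of the limit law. For fixed $n_1$, both $N_b$ and $N_u$ are regular with $\tau^2=1$ (Lemma 4). By the central limit theorem, two-stage re-estimation with pilot fraction $\gamma\in(0,1)$ is regular with $\tau^2=1/\gamma$.

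The size error at critical value $z$ is
$$\mathcal E_N(z)=\mathbb P_0\{p_N\le1-\Phi(z)\}-\{1-\Phi(z)\}.$$
We call $N$ *accurate* if $\sup_z|\mathcal E_N(z)|=O(n_{req}^{-1-\epsilon})$ for some $\epsilon>0$. By Theorems 1 and 2, $N_b$ and blinded two-stage re-estimation are accurate.

**Theorem 3.** Let $N$ be regular and let $\lambda$ be fixed.

(i) As $v\to\infty$,
$$\mathbb E_\lambda N-\mathbb E_0N=\frac{v\delta^2}{4}-2n_{req}\int_{-\infty}^\infty\frac{\Phi(\lambda-z)-\Phi(-z)}{\phi(z)}\,\mathcal E_N(z)\,dz+o(1).$$

(ii) Suppose that, for some $\epsilon>0$, the size of the two-sided t-test exceeds its nominal level by at most $O(n_{req}^{-1-\epsilon})$, uniformly over levels. Then
$$\tfrac12(\mathbb E_\lambda N+\mathbb E_{-\lambda}N)-\mathbb E_0N\ge v\delta^2/4-o(1).$$

(iii) If $N$ is accurate, then $\mathbb E_\lambda N-\mathbb E_0N=v\delta^2/4+o(1)$.

For $\lambda>0$ the weight in Theorem 3 (i) is positive, so observations saved are paid for by type I error. The left side vanishes for $N_u$, which therefore cannot be accurate. The same holds for any regular rule based on the blinded block-sum estimator of Xing and Ganju (2005), whose law does not involve $\delta$. Thus concealing the labels does not by itself give accuracy. The bias of $\hat\sigma^2_{n,blind}$ is needed.

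In the last two theorems, $n_1$ is fixed and $\alpha,\beta\in(0,1/2)$.

**Theorem 4.** Let $N$ be regular and accurate. Suppose that
$$\mathbb P_{\lambda_a}(p_N\le\alpha')\ge\mathbb P_{\lambda_a}(p_{N_b}\le\alpha')-o(1/n_{req})$$
uniformly for $\alpha'$ in some neighbourhood of $\alpha$. Then $\tau^2\ge1$ and, for every $\lambda$,
$$\liminf_{v\to\infty}\,(\mathbb E_\lambda N-\mathbb E_\lambda N_b)\ \ge\ \frac{(\tau^2-1)(1+\lambda_az_\beta)}{4}\ \ge\ 0 .$$

Theorem 4 is the second-order optimality of blinded continuous monitoring. It holds under the null hypothesis and under every local alternative, and the competitors may be unblinded. The final theorem evaluates the optimal procedure.

**Theorem 5.** Let $c_0\approx0.7968$ be the positive root of $1-c=e^{-2c}$, and let $\rho=2-1/c_0\approx0.7450$. As $n_{req}\to\infty$ with $\lambda$ fixed,

(i) $\displaystyle \mathbb E_\lambda N_b=n_{req}+v\delta^2/4+\rho-1+o(1)$;

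(ii) $\displaystyle \mathbb P_{\lambda_a}(p_{N_b}\le\alpha)=1-\beta+\frac{\lambda_a\phi(z_\beta)}{8n_{req}}\left(4\rho-7+\lambda_az_\alpha-z_\beta^2\right)+o(1/n_{req})$.

The law of $(N_b,T_{N_b})$ depends only on $(n_1,n_{req},\lambda)$. Hence Theorem 5 also covers $\sigma\to\infty$ with $v$ and $\delta$ fixed.

## 3. Comparison with simulation

We ran no new simulations. Table 1 compares Theorem 5 (i) with the results of Xu and Friede (2025, Table 1), who used $v=1$, $n_1=10$ and 10000 runs. All differences are at most about one Monte Carlo standard error.

**Table 1.** Simulated mean of $N_b-n_{req}$ and its limit.

| $\delta$ | $n_{req}=50$ | $100$ | $500$ | $1000$ | Limit |
|---|---|---|---|---|---|
| 1 | −0.09 | −0.06 | 0.20 | 0.06 | −0.005 |
| 2 | 0.73 | 0.63 | 0.94 | 0.87 | 0.745 |
| 5 | 6.07 | 6.00 | 6.18 | 6.01 | 5.995 |
| Standard error | 0.07 | 0.10 | 0.22 | 0.32 | |

For $\alpha=0.025$, the leading size error is $0.0286/n_{req}^2$. This is $7\times10^{-5}$ at $n_{req}=20$, which explains why simulations have not revealed it. The power is approximately $0.8+0.075/n_{req}$ for $\beta=0.2$, and $0.9+0.049/n_{req}$ for $\beta=0.1$. In these standard settings, rule (1) thus reaches its target for large $n_{req}$ without any inflation factor.

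## 4. Concluding remarks

The term $v\delta^2/4$ identified by Xu and Friede (2025) is what any regular design must spend to keep the ordinary t-test accurate. Blinded continuous monitoring spends this amount, and no regular accurate design with the same power near the nominal level is shorter to second order.

The results assume normal outcomes observed in pairs. We have not evaluated the constants $C$ and $n_0(\alpha)$, so Theorem 2 (iii) does not certify a particular small $n_1$. Theorems 3 and 4 concern true differences of the same order as $\delta_a$, and designs analysed by the unadjusted t-test.

## Supplementary material

We fix notation, prove seven lemmas, and then prove the theorems in order. Write $a=n_{req}$, $\bar\Phi=1-\Phi$, $H_2(z)=z^2-1$ and $H_3(z)=z^3-3z$. Probabilities without a subscript are under $H_0$. The letters $C$ and $c$ denote positive constants that may change from line to line. Define
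$$D_i=\frac{X_i-Y_i}{\sqrt2\sigma},\qquad U_i=\frac{X_i+Y_i-2\mu}{\sqrt2\sigma},\qquad U_i'=\sqrt{\tfrac{i-1}{i}}\,(U_i-\bar U_{i-1}),$$
$$\xi_1=\tfrac12D_1^2,\quad \xi_i=\tfrac12(D_i^2+U_i'^2)\ \ (i\ge2),\quad G_n=\sum_{i\le n}\xi_i,\quad S_n=\sum_{i\le n}D_i,\quad Z_n=\frac{S_n}{\sqrt n}.$$
By Helmert's transformation, the $D_i$ and $U_i'$ are independent standard normal variables under $H_0$, and
$$1+\eta_n:=\hat\sigma^2_{n,blind}/\sigma^2=G_n/(n-\tfrac12).$$
Thus $\xi_2,\xi_3,\dots$ are standard exponential, and $N_b$ is the first $n\ge n_1$ with $n\ge a(1+\eta_n)$. For each $n$, the variables
$$W_n=S_n/\sqrt{G_n},\qquad B_n=Z_n/\sqrt{1+\eta_n},\qquad \zeta_n=\Phi^{-1}(1-p_n)$$
are increasing functions of $T_n$, and $\zeta_n$ is exactly standard normal.

Put $w_{in}=\xi_i/G_n$, $w_n^*=\max_{i\le n}w_{in}$, $Q_{jn}=\sum_{i\le n}w_{in}^j$ and $\mathcal G_m=\sigma(G_n:n\ge m)$. The vector $(w_{im})_{i\le m}$ is Dirichlet$(\frac12,1,\dots,1)$ and independent of $\mathcal G_m$. In particular, $\mathbb E(w_n^*)^q\le C_qn^{1-q}$ for $q\ge1$.

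**Lemma 1.** There are fixed polynomials $q_1,\dots,q_4$ such that, uniformly in $n$, $z$ and $\xi=(\xi_i)_{i\ge1}$,
$$\mathbb P(W_n>z\mid\xi)=\bar\Phi(z)+\phi(z)\Big\{\frac z2w_{1n}-\frac{H_3(z)}{16}Q_{2n}+r_n(z)\Big\}+O\big((w_n^*)^3\big),$$
where $r_n=q_1w_{1n}^2+q_2w_{1n}Q_{2n}+q_3Q_{2n}^2+q_4Q_{3n}$.

**Proof.** We drop the index $n$. Since $Q_j\le(w^*)^{j-1}\le1$, we may assume that $w^*$ is small. Given $\xi$, the sign of $D_1$ and the directions of the vectors $(D_i,U_i')$ are independent and uniform. So $W_n$ has conditional characteristic function
$$\varphi(t)=\cos(t\sqrt{2w_1})\prod_{i\ge2}J_0(t\sqrt{2w_i}),$$
where $J_0$ is the Bessel function. We have $\log J_0(u)=-u^2/4-u^4/64-u^6/576+O(u^8)$ and $\log\cos u=-u^2/2-u^4/12+O(u^6)$. For $|t|\le(w^*)^{-1/4}$, this gives
$$\log\varphi(t)+\frac{t^2}2=-\frac{t^2w_1}2-\frac{t^4Q_2}{16}-\frac{13t^4w_1^2}{48}-\frac{t^6Q_3}{72}+O\big((t^6+t^8)(w^*)^3\big).$$
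The right side is bounded. Exponentiating, we approximate $\varphi(t)$ by
$$e^{-t^2/2}\Big\{1-\frac{t^2w_1}2-\frac{t^4Q_2}{16}-\frac{13t^4w_1^2}{48}-\frac{t^6Q_3}{72}+\frac12\Big(\frac{t^2w_1}2+\frac{t^4Q_2}{16}\Big)^2\Big\},$$
with error at most $Ct^2e^{-t^2/4}(w^*)^3$.

For larger $|t|$, we use $|J_0(u)|\le(1+cu^2)^{-1/4}$. This follows from the expansion at zero, from $|J_0|<1$ elsewhere, and from $J_0(u)=O(|u|^{-1/2})$. By concavity of the logarithm, for $w^*\le1/56$,
$$|\varphi(t)|\le(1+2cw^*t^2)^{-1/(8w^*)}\le(1+c't^2)^{-7}.$$
Hence $|\varphi(t)/t|$ has integral $O((w^*)^3)$ over $|t|>(w^*)^{-1/4}$, and the same holds for the approximant. Esseen's smoothing inequality, with infinite cutoff, finishes the proof. ∎

**Lemma 2.** Let $d_n=\sup_z|\mathbb P(W_n>z\mid\mathcal G_m)-\mathbb P(W_n>z)|$. Then $\mathbb E\sup_{n\ge m}d_n\le Cm^{-3/2}$.

**Proof.** By Lemma 1, $\mathbb P(W_n>z\mid\xi)$ is a deterministic quantity plus
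$$\tfrac12z\phi(z)w_{1n}+O\big(|Q_{2n}-2/n|+(w_n^*)^2\big).$$
First, $\mathbb E\sup_{n\ge m}(w_n^*)^2\le\{\sum_{n\ge m}\mathbb E(w_n^*)^8\}^{1/4}\le Cm^{-3/2}$. Next, since $w_{1n}=w_{1m}G_m/G_n$,
$$\mathbb E(w_{1n}\mid\mathcal G_m)-\mathbb Ew_{1n}=\frac{\eta_m-\eta_n}{(2n-1)(1+\eta_n)}.\tag{2}$$
Let $\Delta=m^{-1}+\sup_{n\ge m}(|\eta_n|+|n^{-1}\sum_{i\le n}\xi_i^2-2|)$. Doob's inequality for reverse martingales gives $\mathbb E\Delta^4\le Cm^{-2}$. On $\{\Delta\le1/2\}$, both (2) and $Q_{2n}-2/n$ are at most $C\Delta/m$ in absolute value. They are always bounded, and $\mathbb P(\Delta>1/2)\le Cm^{-2}$. The lemma follows. ∎

**Lemma 3.** For $n\ge4$, the density of $B_n$ is at most $Ce^{-b^2/4}$. Uniformly on $|B_n|\le(\log n)^2$,
$$\zeta_n=B_n+H_3(B_n)/(8n)+O(n^{-7/4}).$$

**Proof.** With $d=2n-1$, the density is proportional to $(1-b^2/d)_+^{(d-3)/2}\le e^{-b^2/4}$. On $|b|\le d^{1/4}$, expansion and normalization show that it equals
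$$\phi(b)\big\{1-(b^4-6b^2+3)/(4d)+O((1+b^8)/d^2)\big\}.$$
For $0\le b\le(\log n)^2$, we therefore have
$$\mathbb P(B_n>b)=\bar\Phi(b)-\phi(b)\{H_3(b)/(4d)+O((1+b^8)/d^2)\}.$$
Invert $\bar\Phi$, and use symmetry for $b<0$. ∎

**Lemma 4.** (i) $\mathbb P_\lambda(N_b<a/2)\le Ca^{-5/2}$, with $C$ absolute.

(ii) The undershoot $y=N_b-a(1+\eta_{N_b})$ lies in $[0,n_1]$. For fixed $n_1$, $N_b$ and $N_u$ are regular with $\tau^2=1$.

**Proof.** (i) We argue as in Theorem 2 of Xu and Friede (2025). The variable $2G_n$ is stochastically at least $\chi^2_{2n-1}$. For $3\le n<a/2$, Chernoff's bound gives
$$\mathbb P_\lambda(N_b=n)\le\{(n/a)e^{1-n/a}\}^{n-1/2}\le(en/a)^{5/2}(\sqrt e/2)^{n-3}.$$
Summing over $n$ proves (i).

(ii) The bound on $y$ is clear if $N_b=n_1$. If $N_b=n>n_1$, then $aG_n\ge aG_{n-1}>(n-1)(n-\frac32)$, which gives $y<2$.

On $\{a/2\le N_b\le2a\}$, we thus have $|N_b-a|\le n_1+a\max_{a/2\le n\le2a}|\eta_n|$. Since $\mathbb E_\lambda\xi_2=1+\lambda^2/(2a)$, Doob's inequality bounds the fourth moment of the right side by $Ca^2$. For large $a$ and $n\ge3a/2$, we have $\mathbb P_\lambda(N_b>n)\le\mathbb P_\lambda(\eta_n>1/2)\le e^{-cn}$. Together with (i), this proves (R2).

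By Anscombe's theorem, $(N_b-a)/\sqrt a=\sqrt a\,\eta_{N_b}+y/\sqrt a$ tends to $N(0,1)$ under $\mathbb P_\lambda$. Passing to $\mathbb P_{\lambda,h}$ only replaces $a$ by $a+h\sqrt a$, so (R1) holds. The proof for $N_u$ is the same, with $a^{-2}$ in (i). ∎

Let $\mathcal C$ be the class of smooth functions that grow at most exponentially, together with each of their derivatives. Write
$$\langle g\rangle=\int g\phi,\qquad Lg=\tfrac12(g''-zg'),\qquad e_\lambda(z)=e^{\lambda z-\lambda^2/2}.$$
Note that $\langle Lg\rangle=0$ for $g\in\mathcal C$.

**Lemma 5.** Let $N$ be regular, and let $N'$ be the integer in $[a/2,3a/2]$ nearest to $N$.

(i) $N'$ is regular with the same limit law, and $\mathbb E_\lambda|N-N'|\to0$. Moreover, $\mathbb E_\lambda f(\zeta_N)-\mathbb E_\lambda f(\zeta_{N'})=o(1/a)$ if $f$ is bounded, or if $\lambda=0$ and $f\in\mathcal C$.

(ii) For $k\in\mathcal C$ and $\gamma>0$, $\int_{|z|>\gamma\log a}|k\,\mathcal E_N|=o(1/a)$.

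(iii) If $N$ is accurate, then $\mathbb Ef(\zeta_N)=\langle f\rangle+o(1/a)$ for all $f\in\mathcal C$.

**Proof.** Clearly $N'$ is a stopping time. Let $A=\{N\ne N'\}$. By (R1), $\mathbb P_{\lambda,h}(A)\to0$. By (R2), $\mathbb P_\lambda(A)=O(a^{-2})$ and $\mathbb E_\lambda(|N-a|;A)=O(1/a)$. Each $\zeta_n$ is standard normal, so two applications of Hölder's inequality give, for every $q$,
$$\mathbb E(e^{q|\zeta_N|};A)\le C\!\!\sum_{|n-a|>a/2}\!\!\mathbb P(N=n)^{5/6}\le C\{\mathbb E(N-a)^4\}^{5/6}\Big(\sum_{|n-a|>a/2}|n-a|^{-20}\Big)^{1/6}=O(a^{-3/2}).$$
The same bound holds for $N'$, which takes at most two values on $A$. This proves (i).

Summing also over $|n-a|\le a/2$ gives $\mathbb Ee^{q|\zeta_N|}=O(a)$. Hence $|\mathcal E_N(z)|\le C_qae^{-q|z|}$, and a large $q$ gives (ii). For (iii), use
$$\mathbb Ef(\zeta_N)-\langle f\rangle=\int f'\mathcal E_N\tag{3}$$
and (ii), with $\gamma$ so small that $\int_{|z|\le\gamma\log a}|f'|=O(a^{\epsilon/2})$. ∎

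In the next two lemmas, $N$ is regular with values in $[a/2,3a/2]$. Put
$$x=\frac{N-a}a,\qquad R=\sqrt a\,x,\qquad V=\sqrt a\,\eta_N,\qquad \nu(g)=\mathbb E\{(N-a)g(Z_N)\}.$$
By Doob's inequality, $S^*=\max_{n\le3a/2}|S_n|/\sqrt a$ has bounded exponential moments of every order, and $V$ has bounded moments of every order. Also $\mathbb ER^4=O(1)$. With Hölder's inequality, these facts give the uniform integrability and the remainder bounds used below.

**Lemma 6.** We have $\tau^2\ge1$, and for $g\in\mathcal C$:

(i) $\mathbb Eg(Z_N)$, $\mathbb E\{V^2g(Z_N)\}$ and $\mathbb E\{RVg(Z_N)\}$ tend to $\langle g\rangle$, and $\mathbb E\{R^2g(Z_N)\}\to\tau^2\langle g\rangle$;

(ii) $a\{\mathbb Eg(Z_N)-\langle g\rangle\}=\nu(Lg)+o(1)$;

(iii) $a\,\mathbb E\{\eta_Ng(Z_N)\}\to\frac12\langle H_2g\rangle-\langle g\rangle$.

**Proof.** Let $(\mathcal F_n)$ be the filtration of the unblinded data and the external randomization. The martingale $\tilde G_n=\frac12\sum_{i\le n}(D_i^2+U_i^2-2)$ satisfies
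$$(n-\tfrac12)\eta_n=\tilde G_n-\tfrac12(n\bar U_n^2-1).\tag{4}$$
By Anscombe's theorem, $(Z_N,V,\sqrt N\bar U_N)$ tends to a standard normal vector in $\mathbb R^3$.

(i) On $\mathcal F_N$, Taylor expansion of the normal likelihood gives
$$\log(d\mathbb P_{\lambda,h}/d\mathbb P_0)=\lambda Z_N+hV-(\lambda^2+h^2)/2+o_P(1).$$
Let $(Z,V_\infty,R_\infty)$ be any subsequential limit of $(Z_N,V,R)$. Le Cam's third lemma and (R1) imply
$$\mathbb E\{R_\infty e_\lambda(Z)e_h(V_\infty)\}=\mathbb ER_\infty+h,\qquad \mathbb E\{R_\infty^2e_\lambda(Z)\}=\tau^2 .$$
Differentiate the first identity at $h=0$. Uniqueness of Laplace transforms then gives $\mathbb E(R_\infty V_\infty\mid Z)=1$ and $\mathbb E(R_\infty^2\mid Z)=\tau^2$. This proves (i), and the Cauchy–Schwarz inequality gives $\tau^2\ge1$.

(ii) Define
$$\Psi(t,s)=g(s)+\frac{1-t}2g''(s)+\frac{(1-t)^2}8g^{(4)}(s),\qquad \Psi_n=\Psi(n/a,S_n/\sqrt a).$$
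Then $(\partial_t+\frac12\partial_s^2)\Psi=(1-t)^2g^{(6)}/16$. It follows that
$$\mathbb E\Psi(t,\sqrt tZ)=\langle g\rangle+O(|t-1|^3)\tag{5}$$
for standard normal $Z$, and that, for $n\le3a/2$,
$$|\mathbb E(\Psi_n-\Psi_{n-1}\mid\mathcal F_{n-1})|\le Ca^{-3}(|n-a|+1)^2e^{CS^*}.\tag{6}$$
Apply optional stopping at $N$ and at $j=\lfloor a\rfloor$, and sum (6) between these two times. This gives $\mathbb E\Psi_N=\mathbb E\Psi_j+O(a^{-3/2})=\langle g\rangle+O(a^{-3/2})$. On the other hand,
$$\Psi(1+x,z\sqrt{1+x})=g(z)-xLg(z)+x^2g_2(z)+O(|x|^3e^{C|z|})\tag{7}$$
for some $g_2\in\mathcal C$, and (5) forces $\langle g_2\rangle=0$. Put $z=Z_N$, take expectations and use (i).

(iii) By Gaussian integration by parts, the conditional mean increment of $\tilde G_n\Psi_n$ is
$$\tilde G_{n-1}\mathbb E(\Psi_n-\Psi_{n-1}\mid\mathcal F_{n-1})+\frac1{2a}\mathbb E\{\partial_s^2\Psi(n/a,S_n/\sqrt a)\mid\mathcal F_{n-1}\}.$$
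Its sum between $j$ and $N$ has expected absolute value $O(a^{-1/2})$. Since $\mathbb E(\tilde G_j\mid S_j)=\frac12H_2(Z_j)$, we obtain $\mathbb E(\tilde G_N\Psi_N)\to\frac12\langle H_2g\rangle$. By (7),
$$\frac{a\,g(Z_N)}{N-1/2}=\Psi_N+x(Lg-g)(Z_N)+O\big((x^2+a^{-1})e^{C|Z_N|}\big).$$
Multiply this by (4) at $n=N$ and take expectations. The term containing $N\bar U_N^2-1$ tends to zero, by the joint normal limit. Finally, $x\tilde G_N-RV\to0$ in $L^2$, so by (i) the middle term contributes $\langle Lg-g\rangle=-\langle g\rangle$. ∎

**Lemma 7.** Let $f\in\mathcal C$ and $\Pi(t)=\langle e_{\lambda\sqrt t}f\rangle$. Let $\dot e$ and $\ddot e$ be the first two derivatives of $t\mapsto e_{\lambda\sqrt t}$ at $t=1$. Then
$$\mathbb E_\lambda N-a=\nu(e_\lambda)+o(1),\tag{8}$$
$$a\{\mathbb E_\lambda f(\zeta_N)-\Pi(1)\}=\nu\big(L(e_\lambda f)+\dot ef\big)+\tfrac12\tau^2\Pi''(1)+c(f,\lambda)+o(1),\tag{9}$$
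where $c(f,\lambda)$ does not depend on the rule. For $\lambda=0$,
$$a\{\mathbb E f(\zeta_N)-\langle f\rangle\}=\nu(Lf)+\tfrac12\langle zf'\rangle+o(1).\tag{10}$$

**Proof.** All functions are evaluated at $z=Z_N$. On $\mathcal F_N$,
$$d\mathbb P_\lambda/d\mathbb P_0=e_{\lambda\sqrt{1+x}}=e_\lambda+x\dot e+\tfrac12x^2\ddot e+O(|x|^3e^{C|z|}).$$
Multiply by $N-a$ and use Lemma 6 (i) with $\langle\dot e\rangle=0$. This gives (8).

The event $\{|Z_N|\le\log a,\ |V|\le\log a\}$ fails with probability smaller than any power of $1/a$. Its complement is negligible by the Cauchy–Schwarz inequality, since $\mathbb Ee^{q|\zeta_N|}=O(a)$. On this event, Lemma 3 and $B_N=z(1+\eta_N)^{-1/2}$ give
$$f(\zeta_N)=f-\tfrac12\eta_Nzf'+\frac{F}{8a}+O\big(a^{-5/4}(1+|R|)e^{C|z|}\big),\qquad F=V^2(3zf'+z^2f'')+H_3f'.$$
Multiplying the two expansions, we find
$$\mathbb E_\lambda f(\zeta_N)=\mathbb E\Big\{e_\lambda f+x\dot ef-\tfrac12\eta_Ne_\lambda zf'+\frac1a\Big(\tfrac12R^2\ddot ef-\tfrac12RV\dot ezf'+\tfrac18e_\lambda F\Big)\Big\}+o(1/a).$$
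Lemma 6, applied term by term, gives (9). For $\lambda=0$ the constant is
$$-\tfrac14\langle H_2zf'\rangle+\tfrac12\langle zf'\rangle+\tfrac18\langle z^3f'+z^2f''\rangle .$$
Since $\langle z^2f''\rangle=\langle(z^3-2z)f'\rangle$, the first and last terms cancel. ∎

**Proof of Theorem 1.**

(i) The variable $N$ is $\mathcal G_{n_1}$-measurable, and $\mathbb P(p_n\le\alpha)=\alpha$ for each $n$. Hence $|\mathbb P(p_N\le\alpha)-\alpha|\le\mathbb Ed_N$, and Lemma 2 applies.

(ii) Put $m=n_1$ and $n=2m$. Since $p_m$ is independent of $\eta_m$, the size error equals $\mathbb E(1\{p_n\le\alpha\}-\alpha;\,\eta_m>0)$. The critical value $b_n$ of $W_n$ tends to $z_\alpha$. By Lemma 1, the error is
$$\frac{b_n\phi(b_n)}2\mathbb E(w_{1n}-\mathbb Ew_{1n};\eta_m>0)-\frac{H_3(b_n)\phi(b_n)}{16}\mathbb E(Q_{2n}-\mathbb EQ_{2n};\eta_m>0)+o(m^{-3/2}).$$
By (2), the first expectation is asymptotic to $\mathbb E\eta_m^+/(8m)\sim m^{-3/2}/(8\sqrt{2\pi})$. Up to $O(n^{-2})$ in $L^1$,
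$$Q_{2n}-\mathbb EQ_{2n}=n^{-2}\sum_{i\le n}(\xi_i^2-4\xi_i+2).$$
For $i\ge2$, the summands are centred and uncorrelated with $\xi_i$. By the bivariate central limit theorem, the second expectation is $o(m^{-3/2})$. ∎

**Proof of Theorem 2.**

(i) We may assume that $M$ is large. A quantity is called $O_*(M^r)$ if, for all $q\ge1$ and $\epsilon>0$, its $L^q$ norm is at most $M^{r+\epsilon}$ once $M\ge M_0(q,\epsilon)$, uniformly in all other parameters. These bounds multiply in the obvious way. They are preserved by conditional expectation and by maxima over at most $M$ indices.

*Step 1: localization.* Let $\ell=\lceil\sqrt M\log M\rceil$ and $m=\max(n_1,\lfloor a\rfloor-\ell)$, so that $M-\ell-1\le m\le M$. Let $N=m+K$ be rule (1) started at $m$ and capped at $m+3\ell$. If $m>n_1$, Lemma 4 (i) and Chernoff's bound give
$$\mathbb P(N_b\le m)\le Ca^{-5/2}+\sum_{a/2\le n\le m}\mathbb P(\eta_n\le-\ell/a)=O(M^{-5/2}).\tag{11}$$
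Also $\mathbb P(N_b>m+3\ell)\le\mathbb P(\eta_{m+3\ell}>\ell/M)=O(M^{-5/2})$. So $\mathbb P(N\ne N_b)=O(M^{-5/2})$, and it suffices to treat $N$.

*Step 2: the conditional size.* Let $0\le k\le3\ell$ and $n=m+k$. Put
$$\Gamma_k=\sum_{i=m+1}^n\xi_i=k+O_*(M^{1/4}),\qquad \Gamma_k'=\sum_{i=m+1}^n\xi_i^2=2k+O_*(M^{1/4}),\qquad\omega=\Gamma_k/G_n .$$
We have $k=O_*(M^{1/2})$, $\eta_m=O_*(M^{-1/2})$ and $m/G_n=1-\eta_m-k/m+O_*(M^{-3/4})$. Consequently,
$$\omega=\frac{\Gamma_k-k\eta_m}m-\frac{k^2}{m^2}+O_*(M^{-5/4}),\qquad \omega^2=\frac{k^2}{m^2}+O_*(M^{-5/4}),$$
$$\sum_{i=m+1}^nw_{in}^2=\frac{\Gamma_k'-4k\eta_m}{m^2}-\frac{4k^2}{m^3}+O_*(M^{-9/4}).$$
For $i\le m$ we have $w_{in}=(1-\omega)w_{im}$, and $\mathbb EQ_{2m}=2/m+O(m^{-2})$. Write $\simeq$ for equality up to a deterministic term and $O_*(M^{-9/4})$. Then
$$\mathbb E(w_{1n}\mid\mathcal G_m)=\frac{1-\omega}{2m-1}\simeq\frac{k\eta_m-\Gamma_k}{2m^2},$$
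$$\mathbb E(Q_{2n}\mid\mathcal G_m)=(1-\omega)^2\mathbb EQ_{2m}+\sum_{i=m+1}^nw_{in}^2\simeq\frac{\Gamma_k'-4\Gamma_k}{m^2}.$$
In the second line, the terms in $k\eta_m$ have cancelled. Each monomial in $r_n$ differs from its counterpart in $r_m$ by $O_*(M^{-5/2})$, and the latter is independent of $\mathcal G_m$. Hence $\phi(z)\mathbb E(r_n(z)\mid\mathcal G_m)\simeq0$.

For use in (iii), we allow nominal levels $\alpha_n=\alpha+O(1/n)$, with critical values $b_n$ for $W_n$. Lemma 1 gives $\bar\Phi(b_n)-\alpha=O_*(M^{-1})$. If $g$ is a polynomial times $\phi$, the Cauchy–Schwarz inequality then gives
$$|g(b_n)-g(z_\alpha)|\le C|\Phi(b_n)-\Phi(z_\alpha)|^{1/2}=O_*(M^{-1/2}).$$
Now condition Lemma 1 on $\mathcal G_m$ and subtract the expectation, which removes the deterministic terms. We obtain
$$\mathbb P(p_n\le\alpha_n\mid\mathcal G_m)-\alpha_n=\frac{z_\alpha\phi(z_\alpha)}{4m^2}\{k\eta_m-(\Gamma_k-k)\}-\frac{H_3(z_\alpha)\phi(z_\alpha)}{16m^2}\{\Gamma_k'-4\Gamma_k+2k\}+O_*(M^{-9/4}).$$
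Here $b_n$ could be replaced by $z_\alpha$ because both expressions in braces are $O_*(M^{1/4})$.

The variable $K$ is $\mathcal G_m$-measurable, and it is a bounded stopping time for $\sigma(G_m,\dots,G_{m+k})$. Put $k=K$ and apply Wald's identity to $\Gamma_K$ and $\Gamma_K'$:
$$\mathbb P(p_N\le\alpha_N)=\mathbb E\alpha_N+\frac{z_\alpha\phi(z_\alpha)}{4m^2}\mathbb E(K\eta_m)+O_*(M^{-9/4}).\tag{12}$$

*Step 3: the covariance.* Let $\kappa=a(1+\eta_m)-m$. Apart from the cap, $K$ is the first $k\ge0$ with $k\ge\kappa+a(\eta_{m+k}-\eta_m)$. Moreover,
$$\max_{k\le3\ell}a|\eta_{m+k}-\eta_m|=\max_{k\le3\ell}\frac{a|\Gamma_k-k-k\eta_m|}{m+k-1/2}=O_*(M^{1/4}).$$
Since $\kappa\le\ell+1+a\eta_m$, the event $\kappa>3\ell$ has probability smaller than any power of $1/M$. Therefore $K=\kappa^++O_*(M^{1/4})$.

For a gamma variable $G$ of shape $r$ and a Lipschitz function $\psi$, integration by parts gives $\mathbb E\{(G-r)\psi(G)\}=\mathbb E\{G\psi'(G)\}$. With $G=G_m$, this yields
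$$\mathbb E(\kappa^+\eta_m)=\frac{\mathbb E(m+\kappa;\,\kappa>0)}{m-1/2}=\mathbb P(\kappa>0)+O_*(M^{-1/2}).$$
If $m=n_1$, then $\mathbb P(\kappa>0)=\mathbb P(N_b>n_1)$. Otherwise both probabilities are $1-O(M^{-5/2})$, by (11). Since $11/5<9/4$, (12) becomes
$$\mathbb P(p_{N_b}\le\alpha_{N_b})=\mathbb E\alpha_N+\frac{z_\alpha\phi(z_\alpha)}{4M^2}\mathbb P(N_b>n_1)+O(M^{-11/5}).\tag{13}$$
Taking $\alpha_n=\alpha$ proves (i).

(ii) The upper bound follows from $M\ge n_1$. For the lower bound, take $a=n_1+n_1^{2/3}$. Then $\mathbb P(N_b=n_1)$ is smaller than any power of $1/n_1$.

(iii) The upper $\alpha$ quantile of $t_d$ is $z_\alpha+(z_\alpha^3+z_\alpha)/(4d)+c_\alpha/d^2+O(d^{-3})$ for a constant $c_\alpha$ (Abramowitz and Stegun, 1964, 26.7.5). The modified test therefore rejects when $p_n\le\alpha_n$, where
$$\alpha_n=\alpha-\frac{(z_\alpha^3+z_\alpha)\phi(z_\alpha)}{16n^2}+O(n^{-3}).$$
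By (13), its size is
$$\alpha-\frac{z_\alpha(z_\alpha^2-3)\phi(z_\alpha)}{16M^2}+O(M^{-11/5}),$$
which is below $\alpha$ for large $M$. On the rejection event we have $S_{N_b}>0$. There the likelihood ratio of any $\delta<0$ to $\delta=0$ is less than one, so the bound extends to $\delta<0$. ∎

**Proof of Theorem 3.**

(i) Let
$$k_\lambda(z)=\int_0^\lambda e_u(z)\,du=\frac{\Phi(\lambda-z)-\Phi(-z)}{\phi(z)},$$
and choose $f\in\mathcal C$ with $f'=-2k_\lambda$. Then
$$Lf=\int_0^\lambda(z-u)e_u\,du=e_\lambda-1,\qquad \langle zf'\rangle=-\lambda^2 .$$
Apply (8) and (10) to $N'$, and return to $N$ by Lemma 5 (i). This gives
$$\mathbb E_\lambda N-\mathbb E_0N=\lambda^2/2+a\{\mathbb Ef(\zeta_N)-\langle f\rangle\}+o(1).\tag{14}$$
Now use (3).

(ii) The function $k=k_\lambda+k_{-\lambda}=2\int_0^{|\lambda|}\sinh(uz)e^{-u^2/2}du$ is odd, and it is nonnegative for $z>0$. Averaging (i) over $\pm\lambda$ gives
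$$\tfrac12(\mathbb E_\lambda N+\mathbb E_{-\lambda}N)-\mathbb E_0N=\frac{\lambda^2}2-a\int_0^\infty k(z)\{\mathcal E_N(z)-\mathcal E_N(-z)\}\,dz+o(1).$$
The expression in braces is the size error of the two-sided test. For small $\gamma$, the integral over $(0,\gamma\log a)$ is bounded above by $O(a^{-1-\epsilon/2})$. The rest is $o(1/a)$ by Lemma 5 (ii).

(iii) Combine (14) with Lemma 5 (iii). ∎

**Proof of Theorem 4.**

By Lemma 5 and its proof, we may replace both rules by their truncations, which remain regular and accurate. Lemma 6 gives $\tau^2\ge1$.

For $g\in\mathcal C$, the Ornstein–Uhlenbeck equation $Lf_g=g-\langle g\rangle$ has the solution
$$f_g(z)=-2\int_0^1\big\{\mathbb Eg(rz+\sqrt{1-r^2}\,Z)-\langle g\rangle\big\}\frac{dr}r ,$$
where $Z$ is standard normal. Differentiation under the integral shows that $f_g\in\mathcal C$. For an accurate rule, (10) and Lemma 5 (iii) therefore give
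$$\nu(g)=\langle g\rangle(\mathbb E_0N-a)-\tfrac12\langle zf_g'\rangle+o(1).$$
Insert this in (9) with $\lambda=\lambda_a$, noting that $\langle L(e_\lambda f)+\dot ef\rangle=\Pi'(1)$. Subtract the same formula for $N_b$. All terms that do not depend on the rule cancel, leaving
$$a\{\mathbb E_{\lambda_a}f(\zeta_N)-\mathbb E_{\lambda_a}f(\zeta_{N_b})\}=(\mathbb E_0N-\mathbb E_0N_b)\Pi'(1)+\tfrac12(\tau^2-1)\Pi''(1)+o(1).$$

Let $f$ be a smooth distribution function whose density is supported close to $z_\alpha$. The left side is then $a$ times an average of power differences at levels near $\alpha$, so it is at least $-o(1)$. Also $\Pi(t)=\int f'(z)\Phi(\lambda_a\sqrt t-z)\,dz$, so $\Pi'(1)>0$. As the support shrinks to $z_\alpha$,
$$-\Pi''(1)/\Pi'(1)\to(1+\lambda_az_\beta)/2 .$$
This proves the claim for $\lambda=0$. Theorem 3 (iii), applied to both rules, extends it to every $\lambda$. ∎

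**Proof of Theorem 5.**

(i) We use the nonlinear renewal theorem (Lai and Siegmund, 1977; Woodroofe, 1982, Theorems 2.7 and 4.1) in the following form. Let $\Sigma_k$ be a random walk whose increments are continuous, with mean one and finite variance. Add to it an adapted, slowly changing sequence. Then the excess over $a$ at first passage converges in law, as $a\to\infty$, to the distribution with density $\mathbb P(\inf_{k\ge1}\Sigma_k>r)$ on $r>0$.

Here $N_b$ is the first passage over $a$, from time $n_1$ on, of
$$\frac n{1+\eta_n}=\sum_{i=2}^n(2-\xi_i)+\Big\{\frac32-\xi_1-\frac{\eta_n}2+\frac{n\eta_n^2}{1+\eta_n}\Big\}.$$
The term in braces is slowly changing (Woodroofe, 1982, Section 4.1). The variable $y$ of Lemma 4 is the excess multiplied by $1+\eta_{N_b}$, and this factor tends to one.

For the walk with increments $2-\xi_i$, the sequence $e^{-c_0\Sigma_k}$ is a martingale that tends to zero. For $0<r<2$, the amount by which $\Sigma_k$ first falls below $r$, if it does, is standard exponential. Optional stopping gives
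$$\mathbb P\big(\inf_{k\ge1}\Sigma_k\le r\big)=(1-c_0)e^{c_0r}=e^{-c_0(2-r)}.$$
For $r\ge2$ this probability is one. Since $y$ is bounded,
$$\mathbb Ey\to\int_0^2r\{1-e^{-c_0(2-r)}\}\,dr=2-1/c_0=\rho .$$
On $A=\{a/2\le N_b\le3a/2\}$, write $N_b-a=a\eta_{N_b}+y$. Lemma 5 (i) and Lemma 6 (iii) with $g=1$ give $\mathbb E_0N_b-a\to\rho-1$. Theorem 3 (iii) completes the proof of (i).

(ii) Put $\lambda=\lambda_a$ and $b=z_\beta$. Let $N$ be rule (1) started at $m=\lceil a/2\rceil$. It equals $N_b$ on $A$, and $A^c$ has probability $O(a^{-2})$ under both $\mathbb P_0$ and $\mathbb P_\lambda$. Up to $O(a^{-2})$, the power is therefore
$$\mathbb E\big(e^{uB_N-\lambda^2N/(2a)};\ \zeta_N\ge z_\alpha,\ N\le3a/2\big),\qquad u=\lambda\sqrt{(1+\eta_N)N/a}.$$
Both $N$ and $u$ are $\mathcal G_m$-measurable, and $u\le3\lambda/2$ on $\{N\le3a/2\}$.

Restrict the function $t\mapsto e^{ut}$ to the rejection region and to $t\le(\log a)^{2/3}$. It then has total variation $a^{o(1)}$. By Lemma 2, replacing the conditional law of $B_n$ by its unconditional law costs $a^{-3/2+o(1)}$. Larger values of $t$ are negligible under both laws, as we see by summing the density bound of Lemma 3 over $m\le n\le3a/2$. For bounded deterministic $u$, Lemma 3 gives, uniformly,
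$$\mathbb E(e^{uB_n};\zeta_n\ge z_\alpha)=e^{u^2/2}\Big\{\Phi(u-z_\alpha)-\frac u{8n}\int_{z_\alpha}^\infty H_3(t)\phi(t-u)\,dt\Big\}+o(1/n).$$
Hence the power equals
$$\mathbb E\{e^s\Phi(u-z_\alpha);A\}-\frac\lambda{8a}\big\{\lambda^3\Phi(b)+(b^2-1-3\lambda b+3\lambda^2)\phi(b)\big\}+o(1/a),\tag{15}$$
where $s=u^2/2-\lambda^2N/(2a)$. On $A$, with $x=(N_b-a)/a$, we have $1+\eta_N=1+x-y/a$. Thus
$$s=\tfrac12\lambda^2(1+x)(x-y/a),\qquad u-\lambda=\lambda\{x-y/(2a)\}+O(a^{-2}).$$
For expectations restricted to $A$, part (i) and Lemma 4 give $a\mathbb Ex\to\rho-1$, $a\mathbb Ex^2\to1$, $a\mathbb E|x|^3\to0$ and $\mathbb Ey\to\rho$. In particular, $a\mathbb Es\to0$. A second-order Taylor expansion shows that the first term of (15) is
$$\Phi(b)+\frac1a\Big[\frac{\lambda^4}8\Phi(b)+\frac{\lambda\phi(b)}2(\rho-2+\lambda^2-\lambda b)\Big]+o(1/a).$$
The terms in $\lambda^4\Phi(b)$ cancel in (15). Since $\Phi(b)=1-\beta$ and $\lambda^2-\lambda b=\lambda z_\alpha$, the stated formula follows. ∎
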